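# Multiblock Inertial ADMM with Growing Proximal Weights: The Exact Inertia Threshold for Hölder Continuous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial ADMM of Liu and Dang for consensus problems adds the proximal term to the multiplier update. It was analyzed for smooth local functions but tested on nonsmooth ones. We study the nonsmooth case with an arbitrary fixed penalty, constant inertia $\theta\in[0,1)$, exactly solved subproblems, and proximal weights that grow at a suitable sublinear rate. All functions are bounded below, and the central one is convex and satisfies a growth condition. On the class of problems with $N$ Hölder continuous local functions, the method always reaches consensus and has only critical cluster points if and only if $\theta<(N+2)/(2N+2)$. For Lipschitz data, criticality means that zero lies in the sum of the Clarke subdifferentials. We assume neither weak convexity, nor the Kurdyka–Łojasiewicz property, nor bounded iterates. For $0<\theta<1/2$, one local function may be merely lower semicontinuous, with the central variable joining the consensus in a weighted mean-square sense. This extension is false for $\theta=0$.

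## 1. Introduction

Consider the consensus problem

$$\min_{x\in\mathbb R^n}\ F(x):=\sum_{i=1}^N f_i(x)+g(x). \tag{1}$$

Agent $i$ holds the nonconvex function $f_i$ and a copy $x_i$ of the variable. A center holds the convex function $g$ and a copy $x_0$. The alternating direction method of multipliers (ADMM) enforces $x_i=x_0$ by means of multipliers $y_i$ and a penalty $\rho>0$.

The standard nonconvex theory [2–4], including its inertial versions [5], uses a Lipschitz gradient to bound the multiplier increments. Several recent papers do without a smooth block. Yuan [6] uses an increasing penalty and smooths one convex Lipschitz block. Lin et al. [7] keep a sufficiently large penalty fixed, for prox-regular data satisfying a subtransversality condition. Atenas and Solodov [8] treat bounded iterates of splitting methods for Clarke regular, locally Lipschitz functions, with vanishing stepsizes and momentum. Xiao et al. [9] build Lagrangian methods for locally Lipschitz problems on subgradient dynamics. Such dynamics need regularity beyond Lipschitz continuity [10].

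Liu and Dang [1] proposed an inertial ADMM (IADMM) for (1) in which the proximal term of each agent reappears in its multiplier update. They asked whether inertial ADMM converges with more than two blocks. Their analysis assumes Lipschitz gradients $\nabla f_i$, a large penalty, bounded iterates, the Kurdyka–Łojasiewicz (KL) property, and inertia below $1/2$. In their experiment, however, the agents hold the $\ell_{1/2}$ and $\ell_1$ penalties. Neither is smooth, and the first is not locally Lipschitz. This raises a question: *can IADMM converge when no agent is smooth, and how much inertia can $N$ such agents bear?*

We answer it for exactly solved subproblems and slowly growing proximal weights $\tau_k$, under Assumptions 1 and 2 below. For Hölder continuous agents every penalty $\rho>0$ works, and the admissible constant inertia is exactly

$$0\le\theta<\theta_N:=\frac{N+2}{2N+2}. \tag{2}$$

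The threshold is $3/4$ for two blocks and $2/3$ for three, and it decreases to $1/2$. If $0<\theta<1/2$, one agent may hold any nonnegative proper lower semicontinuous function, such as $\|\cdot\|_0$ or the indicator of a closed set. In that setting the method can oscillate forever without inertia.

The agents thus need none of the convexity or regularity used in [6–9]. In exchange, our steps vanish, unlike those of [7], and we need global proximal points, unlike [8]. We do not claim convergence of the multipliers or complexity bounds for KKT residuals.

Some ingredients have precedents. The bound $1/2$ is familiar for inertial proximal steps on nonconvex functions [11]. Our potential is related to the Moreau envelope used in [12]. It also involves an averaged sequence as in [13], although here the average appears only in the proof. Time averaging of subgradients is used in [14], and the cross term in Lemma 5 is the classical one for damped oscillators.

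Section 2 defines critical points, and Section 3 proves convergence. Section 4 proves sharpness, Section 5 treats the test problems of [1], and Section 6 concludes.

## 2. Preliminaries

We put $f_0:=g$ and write $\hat\partial$ for the regular (Fréchet) subdifferential. If $f$ is Lipschitz near $\bar x$, its Clarke subdifferential $\partial_Cf(\bar x)$ is compact and equals the convex hull of all limits of regular subgradients at points tending to $\bar x$ [15, Chapters 8 and 9].

Fix $\nu\in(0,1]$. We call $f:\mathbb R^n\to\mathbb R$ *Hölder* if, for some $M$,

$$|f(x)-f(z)|\le M\|x-z\|^\nu\quad\text{whenever }\|x-z\|\le1 .$$

The following definition is in the spirit of the weak slope [16]. It excludes a common descent field for the summands.

**Definition 1.** A point $\bar x\in\operatorname{dom}F$ is *critical* if there do not exist a Lipschitz map $V:\mathbb R^n\to\mathbb R^n$, a neighborhood $\mathcal O$ of $\bar x$, and reals $c_0,\dots,c_N$ with $\sum_i c_i<0$ such that

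$$\langle q,V(x)\rangle\le c_i\qquad\text{for all }x\in\mathcal O,\ q\in\hat\partial f_i(x),\ i=0,\dots,N. \tag{3}$$

For very irregular functions this condition can be weak. The next lemma and Section 5 show that it gives the usual conditions in familiar cases.

**Lemma 1.** *Let the functions $f_i$, $i\ne1$, be Lipschitz near $\bar x$, and let $K=\sum_{i\neq1}\partial_Cf_i(\bar x)$.*

*(i) If $f_1$ is Lipschitz near $\bar x$, then $\bar x$ is critical if and only if $0\in K+\partial_Cf_1(\bar x)$.*

*(ii) Let $f_1$ be the indicator of a closed set $X$ that is convex or a $C^2$ submanifold. If $\bar x$ is critical, then $0\in K+N_X(\bar x)$, where $N_X$ is the normal cone.*

*Proof.* For $f$ Lipschitz near $\bar x$ and $V$ continuous,

$$\limsup_{x\to\bar x,\ q\in\hat\partial f(x)}\langle q,V(x)\rangle=\max_{q\in\partial_Cf(\bar x)}\langle q,V(\bar x)\rangle .$$

Part (i) follows by separation, using constant fields.

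In (ii), suppose $0\notin K+N_X(\bar x)$. Separation gives a tangent vector $h$ with $\max_{q\in K}\langle q,h\rangle<0$. If $X$ is convex, we may take $h=z-\bar x$ with $z\in X$ and set $V(x)=z-x$. If $X$ is a manifold, let $V(x)$ be the projection of $h$ onto $T_xX$ for $x\in X$ near $\bar x$, and extend $V$ to a Lipschitz map. In both cases (3) holds with $c_1=0$ and $\sum_i c_i<0$. □

## 3. Algorithm and Convergence Analysis

**Algorithm 1** (IADMM [1], with constant inertia). Choose $\rho>0$, $\theta\in[0,1)$, weights $\tau_k>0$, points $x_i^{-1},x_i^0$ for $0\le i\le N$, and multipliers $y_i^0$ for $1\le i\le N$. With $z_i^k=x_i^k+\theta(x_i^k-x_i^{k-1})$, compute

$$\begin{aligned}
x_0^{k+1}&=\operatorname*{argmin}_{x}\Big\{g(x)+\sum_{i=1}^N\Big(\langle y_i^k,x_i^k-x\rangle+\frac\rho2\|x_i^k-x\|^2\Big)+\frac{\tau_k}2\|x-z_0^k\|^2\Big\},\\
x_i^{k+1}&\in\operatorname*{argmin}_{x}\Big\{f_i(x)+\langle y_i^k,x-x_0^{k+1}\rangle+\frac\rho2\|x-x_0^{k+1}\|^2+\frac{\tau_k}2\|x-z_i^k\|^2\Big\},\\
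y_i^{k+1}&=y_i^k+\rho(x_i^{k+1}-x_0^{k+1})+\tau_k(x_i^{k+1}-z_i^k),\qquad i=1,\dots,N.
\end{aligned}\tag{4}$$

**Assumption 1.**

(i) The function $g:\mathbb R^n\to[0,\infty)$ is convex, and for some $M$ we have $\|\xi\|^2\le M^2(1+g(x))$ for all $x$ and $\xi\in\partial g(x)$.

(ii) The function $f_1:\mathbb R^n\to[0,\infty]$ is proper and lower semicontinuous, and $f_2,\dots,f_N$ are nonnegative and Hölder.

**Assumption 2.** The sequence $\tau_k$ is nondecreasing, $\tau_{k+1}-\tau_k\to0$, and $\eta_k:=\tau_k^{-2/(2-\nu)}$ is summable.

*Remark 1.* Assumption 1 makes all subproblems solvable and makes $\sqrt{1+g}$ Lipschitz. Part (i) holds for every nonnegative convex $g$ that is Lipschitz or has a Lipschitz gradient. A constraint $x\in X$ can be included in $f_1$. Assumption 2 holds for $\tau_k=\tau_0(k+1)^\alpha$ with $1-\nu/2<\alpha<1$. It holds for every $\nu$ when $\tau_k=(k+3)/\log(k+3)$.

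Dividing $f_i,g,y_i,\tau_k$ by $\rho$, **we take $\rho=1$ in all lemmas and proofs below.**

**Lemma 2.** *Let $i\geq1$, and let $y_i^{k+1}$ be given by (4). Then $x_i^{k+1}$ solves its subproblem if and only if*

$$f_i(z)\ge f_i(x_i^{k+1})-\langle y_i^{k+1},z-x_i^{k+1}\rangle-\frac{1+\tau_k}2\|z-x_i^{k+1}\|^2\quad\text{for all }z. \tag{5}$$

*In particular, $-y_i^{k+1}\in\hat\partial f_i(x_i^{k+1})$. If $f_i$ is Hölder and $\tau_k\ge1$, then $\|y_i^{k+1}\|\le (M+1)\tau_k\sqrt{\eta_k}$.*

*Proof.* The quadratic part of the subproblem has Hessian $(1+\tau_k)I$, and its gradient at $x_i^{k+1}$ is $y_i^{k+1}$. This gives (5). Taking $z$ at distance $h\le1$ from $x_i^{k+1}$ in the direction $-y_i^{k+1}$ yields $\|y_i^{k+1}\|\le Mh^{\nu-1}+(1+\tau_k)h/2$. Choose $h=\sqrt{\eta_k}$. □

For the rest of this section, Assumptions 1 and 2 hold, and we are in one of two cases:

**(a)** $f_1$ is Hölder and $0\le\theta<\theta_N$. We put $\mathcal I=\{1,\dots,N\}$.

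**(b)** $0<\theta<1/2$. We put $\mathcal I=\{2,\dots,N\}$.

Let $\kappa=\theta/(1-\theta)$ and $\varepsilon_k=(1+\kappa)/\tau_k$. Then

$$\varepsilon_k\downarrow0,\qquad \varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\to0,\qquad\sum_k\varepsilon_k=\infty. \tag{6}$$

We measure the iterates from the running average

$$b^0=x_0^0,\qquad b^{k+1}=\frac{b^k+\varepsilon_kx_0^{k+1}}{1+\varepsilon_k}.$$

For the center, define

$$r^k=x_0^k-b^k,\qquad v^k=x_0^k-x_0^{k-1},\qquad s^k=r^k+\kappa v^k.$$

For agent $i\ge1$, define

$$\begin{gathered}
e_i^k=x_i^k-b^k,\qquad d_i^k=x_i^k-x_i^{k-1},\qquad p_i^k=-\varepsilon_ky_i^k,\\
w_i^k=p_i^k+\kappa d_i^k,\qquad m_i^k=e_i^k+w_i^k .
\end{gathered}$$

From now on we omit the index $k$, mark the index $k+1$ by $+$, and write $\Delta a=a^+-a$. Thus $\Delta b=\varepsilon r^+$. Put

$$\begin{gathered}
\pi=v^++\kappa\Delta v,\qquad R=\varepsilon\|r\|^2,\qquad T_i=\kappa\|d_i\|^2/\varepsilon,\\
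G_i=\|w_i\|^2+\|m_i\|^2+T_i,\qquad D=R+\|v\|^2+\sum_{i=1}^NG_i,\\
\delta=\sqrt{D+D^+},\qquad\zeta=\eta\,(1+g(b)).
\end{gathered}$$

All estimates are for large $k$, and constants $C$ do not depend on $k$. The symbol $o(a)$ denotes a term bounded in norm by $\omega_ka_k$ with $\omega_k\to0$. This does not presuppose that $a_k$ is bounded. The definitions give

$$v,\ w_i,\ m_i,\ e_i,\ p_i=O(\delta),\qquad r,\ s=O(\delta/\sqrt\varepsilon),\qquad \kappa d_i=O(\sqrt\varepsilon\,\delta). \tag{7}$$

The same bounds hold with $+$ on the left sides, and $\pi=O(\delta)$. Every $o(\delta^2)$ below comes from (6) and (7).

Optimality of $x_0^+$ means that

$$\xi^+:=\sum_{i=1}^N(y_i+x_i-x_0^+)-\tau(v^+-\theta v)\in\partial g(x_0^+). \tag{8}$$

Set $p_0=\varepsilon\xi^+$. Multiplying (8) by $\varepsilon$ and using $x_0^+-x_i=(1+\varepsilon)r^+-e_i$, we get

$$\pi=-\sum_{i=0}^Np_i-N\varepsilon r^++O(\varepsilon\delta),\qquad \Delta s=\pi-\varepsilon r^+. \tag{9}$$

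Since $\sqrt{1+g}$ is Lipschitz,

$$\|\xi^+\|\le C\big(\sqrt{1+g(b)}+\|r^+\|\big). \tag{10}$$

Moreover, $\varepsilon^2=O(\eta)$, and $\tau_k\sqrt{\eta_k}$ is nondecreasing. Hence (10) and Lemma 2 give

$$\|p_0\|^2+\sum_{i\in\mathcal I}\big(\|p_i\|^2+\|w_i^+\|^2\big)\le C\zeta+o(\delta^2). \tag{11}$$

Let $t\in(0,1/2)$ be a small constant, to be fixed in Lemma 6.

**Lemma 3.** *The quantity $S=g(b)+\frac12\|s\|^2+\kappa(\frac\kappa2+t)\|v\|^2$ satisfies*

$$\Delta S\le-\sum_{i=1}^N\langle p_i,r^+\rangle-(N+1)R^++\Big(\kappa-\frac12+t\Big)\|\pi\|^2-t\|v^+\|^2+o(\delta^2). \tag{12}$$

*Proof.* Convexity of $g$ gives

$$\Delta g(b)\le\frac\varepsilon{1+\varepsilon}\big(g(x_0^+)-g(b)\big)\le\frac\varepsilon{1+\varepsilon}\langle\xi^+,x_0^+-b\rangle=\langle p_0,r^+\rangle .$$

By (9),

$$\begin{aligned}
\tfrac12\Delta\|s\|^2&=\langle\pi-\varepsilon r^+,r^++\kappa v^+\rangle-\tfrac12\|\pi-\varepsilon r^+\|^2\\
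&=-\sum_{i=0}^N\langle p_i,r^+\rangle-(N+1)R^++\kappa\langle\pi,v^+\rangle-\tfrac12\|\pi\|^2+o(\delta^2).
\end{aligned}$$

Since $v^+=\theta v+(1-\theta)\pi$, convexity of the squared norm gives $\kappa\Delta\|v\|^2\le\|\pi\|^2-\|v^+\|^2$. Multiply this by $\kappa/2+t$, add the three estimates, and use $2\langle\pi,v^+\rangle\le\|\pi\|^2+\|v^+\|^2$. □

The next estimate uses no continuity of $f_i$.

**Lemma 4.** *For $i\geq 1$, the quantity*

$$U_i=f_i(x_i)+\frac12\|e_i\|^2+\frac{\|w_i\|^2+\|m_i\|^2}{2\varepsilon}$$

*satisfies*

$$\Delta U_i\le\langle p_i+\kappa d_i,r^+\rangle+\tfrac12R^+-\tfrac12T_i^++\|w_i^+\|^2-\|m_i^+\|^2+o(\delta^2). \tag{13}$$

*Proof.* Drop the index $i$ and let $\tilde w=-\varepsilon y^++\kappa d^+$. The multiplier update is exactly

$$\tilde w+d^+=w+\varepsilon(r^+-e^+).$$

By (6), $\tilde w-w^+=(\varepsilon/\varepsilon^+-1)p^+=o(\varepsilon\delta)$. Since $\Delta e=d^+-\varepsilon r^+$, it follows that

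$$\Delta w=\varepsilon(r^+-e^+)-d^++o(\varepsilon\delta),\qquad\Delta m=-\varepsilon e^++o(\varepsilon\delta). \tag{14}$$

Apply (5) with $z=x$, and use $\tau\varepsilon=1+\kappa$:

$$\begin{aligned}
\Delta f(x)&\le-\langle y^+,d^+\rangle+\frac{1+\tau}2\|d^+\|^2\\
&=\frac{\|\tilde w+d^+\|^2-\|\tilde w\|^2-\kappa\|d^+\|^2}{2\varepsilon}+\frac12\|d^+\|^2\\
&=-\Delta\frac{\|w\|^2}{2\varepsilon}+\langle w,r^+-e^+\rangle+\frac12R^+-\frac12T^++\frac12\|\Delta w\|^2+o(\delta^2).
\end{aligned}$$

The second relation in (14) gives

$$\Delta\frac{\|m\|^2}{2\varepsilon}=-\langle m^+,e^+\rangle+o(\delta^2).$$

Finally, $e=m-w$ and $m=m^++o(\delta)$, so expanding the squares gives

$$-\langle w+m^+,e^+\rangle+\tfrac12\|\Delta w\|^2=-\tfrac12\Delta\|e\|^2+\|w^+\|^2-\|m^+\|^2+o(\delta^2).$$

Combining the last three displays proves (13). □

For a Hölder agent, (11) controls the positive term $\|w_i^+\|^2$ in (13). For agent 1 in case (b), we need a cross term. Define $J_i=\frac{1-t}2T_i$ for $i\in\mathcal I$. In case (b), let $\mu=\kappa+\frac12+3t$ and

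$$J_1=\mu\langle w_1,s\rangle+\kappa\langle d_1,r\rangle-(1+t)\|w_1\|^2+\frac{1-2t}4T_1 .$$

**Lemma 5.** *For $i\in\mathcal I$,*

$$\Delta(U_i+J_i)\le\langle p_i,r^+\rangle+\Big(\frac12+\frac\kappa{2(1-t)}\Big)R^+-\frac t2G_i^++C\zeta+o(\delta^2). \tag{15}$$

*In case (b),*

$$\begin{aligned}
\Delta(U_1+J_1)\le{}&\langle p_1,r^+\rangle+\Big(1+\kappa+3t+\frac{8t}\kappa\Big)R^+-\frac t2G_1^+\\
&-\Big(\kappa-\frac12+t\Big)\|\pi\|^2+C\zeta+o(\delta^2).
\end{aligned}\tag{16}$$

*Proof.* Inequality (15) follows from (11), (13), and

$$\kappa\langle d_i,r^+\rangle\le\frac{1-t}2T_i+\frac{\kappa\varepsilon}{2(1-t)}\|r^+\|^2 .$$

For (16), drop the index 1. Now $\kappa>0$, so $d,d^+=O(\sqrt\varepsilon\,\delta)$. By (9), (14), and $\Delta r=O(\delta)$,

$$\begin{aligned}
\Delta\langle w,s\rangle&=\langle w,\Delta s\rangle+\langle\Delta w,s^+\rangle=\langle w,\pi\rangle+R^+-\langle d^+,r^+\rangle+o(\delta^2),\\
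\Delta\langle d,r\rangle&=\langle d^+-d,r^+\rangle+o(\delta^2).
\end{aligned}$$

Together with (13), these give

$$\Delta(U+J)\le\langle p,r^+\rangle+(\tfrac12+\mu)R^+-t\|w^+\|^2-\|m^+\|^2+B_1+B_2+o(\delta^2),$$

where

$$\begin{aligned}
B_1&=\mu\langle w,\pi\rangle+(1+t)\|w\|^2,\\
B_2&=-(\tfrac12+3t)\langle d^+,r^+\rangle-\tfrac12T^++\tfrac{1-2t}4\Delta T .
\end{aligned}$$

By (9) and (11), $\|w+\pi\|^2\le C\zeta+o(\delta^2)$. Young's inequality therefore gives

$$B_1\le(1+2t-\mu)\|\pi\|^2+C\zeta+o(\delta^2),$$

and $1+2t-\mu=-(\kappa-\frac12+t)$.

To bound $B_2$, add (5) at two consecutive iterates, each tested at the other. Since $\tau_{k-1}\le\tau_k$, this gives $\langle\Delta y,d^+\rangle\le(1+\tau)\|d^+\|^2$. Substituting $\Delta y=e^+-r^++\tau(d^+-\theta d)$ yields

$$-\langle d^+,r^+\rangle\le\frac\kappa\varepsilon\langle d,d^+\rangle+\langle d^+-e^+,d^+\rangle\le\frac{T+T^+}2+o(\delta^2).$$

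Use this bound with weight $\frac12-t$. For the remaining weight $4t$, use $-4t\langle d^+,r^+\rangle\le\frac t2T^++\frac{8t}\kappa R^+$. We obtain

$$B_2\le-\frac t2T^++\frac{8t}\kappa R^++o(\delta^2),$$

which proves (16). □

The potential is $E=S+\sum_{i=1}^N(U_i+J_i)$. Write

$$\Phi=g(b)+\sum_{i=1}^Nf_i(x_i),\qquad H=\|r\|^2+\kappa\|v\|^2+\sum_{i=1}^N\Big(\frac{\|w_i\|^2+\|m_i\|^2}\varepsilon+T_i\Big).$$

In case (b), the first three terms of $J_1$ are $O(\sqrt\varepsilon H)$. Thus in both cases, for large $k$,

$$C^{-1}H\le E-\Phi\le CH,\qquad\varepsilon H\le CD. \tag{17}$$

**Lemma 6.** *For sufficiently small $t$, the sequence $E_k$ converges and $\sum_kD_k<\infty$. In particular, $\Phi_k$ and $H_k$ are bounded for $k\geq1$.*

*Proof.* Add (12) to the estimates of Lemma 5. The terms $\langle p_i,r^+\rangle$ cancel. In case (b), so do the terms in $\|\pi\|^2$. In case (a), (9) and (11) give $\|\pi\|^2\le C\zeta+o(\delta^2)$.

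As $t\to0$, the coefficient of $R^+$ tends to

$$\frac N{2(1-\theta)}-(N+1)\quad\text{in case (a)},\qquad\frac{N+1}{2(1-\theta)}-(N+1)\quad\text{in case (b)}.$$

These numbers are negative precisely when $\theta<\theta_N$ and $\theta<1/2$, respectively. For small $t$ there is therefore $c>0$ with

$$\Delta E\le-2cD^++C\zeta+o(\delta^2).$$

Eventually the last term is at most $\frac c2(D+D^+)$. Also $0\le g(b)\le E$ by (17). Hence $\hat E=1+E+\frac c2D\ge1$ satisfies

$$\hat E_{k+1}\le(1+C\eta_k)\hat E_k-cD_{k+1}.$$

Since $\sum\eta_k<\infty$, the sequence $\hat E_k$ converges and $\sum D_k<\infty$. The remaining claims follow from $D_k\to0$ and (17). □

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\rho>0$. Suppose that (a) $f_1$ is Hölder and $0\le\theta<\theta_N$, or (b) $0<\theta<1/2$. Then every run of Algorithm 1 has the following properties.*

*(i) The sequences $F(x_1^k)$ and $x_0^k-x_1^k$, $k\ge1$, are bounded, and*

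$$\sum_k\Big(\sum_{i=2}^N\|x_i^k-x_1^k\|^2+\frac{\|x_0^k-x_1^k\|^2}{\tau_k}\Big)<\infty. \tag{18}$$

*(ii) Every cluster point of $\{x_1^k\}$ is critical. If $F$ is coercive, all primal iterates are bounded, and these cluster points form a nonempty compact connected set.*

*(iii) If $f_1$ is uniformly continuous on its domain, as it is in case (a), or takes finitely many values, then $x_0^k-x_1^k\to0$ and $F(x_1^k)$ converges.*

*Proof.* (i) We have $\|e_i\|^2\le2D$, $\varepsilon\|r\|^2\le D$, and $\|r\|^2\le H$. Lemma 6 then gives (18) and the boundedness of $x_0^k-x_1^k$. The functions $f_2,\dots,f_N$ and $\sqrt{1+g}$ are uniformly continuous, and $g(b^k)$ is bounded. Hence

$$F(x_1^k)-\Phi_k\to0, \tag{19}$$

so $F(x_1^k)$ is bounded.

(ii) Fix $L>0$. Let $W_L(k)=\{k,\dots,k'-1\}$, where $k'$ is the first index with $\sum_{j=k}^{k'-1}\varepsilon_j\ge L$. By Lemma 6 and the Cauchy–Schwarz inequality,

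$$\sum_{j\in W_L(k)}\big(\sqrt{\varepsilon_j}\,\delta_j+\delta_j^2\big)\to0,\qquad\text{and so}\qquad\max_{k\le j\le k'}\|b^j-b^k\|\to0. \tag{20}$$

Let $x_1^k\to\bar x$ along a subsequence. By (i) and lower semicontinuity, $\bar x\in\operatorname{dom}F$. Suppose that $V$, $\mathcal O$, and $c_i$ satisfy (3) with $\sum c_i=-\gamma<0$.

On the corresponding windows, $b^j$ and all $x_i^j$, $i\ge1$, tend uniformly to $\bar x$. At every index of a late window, Lemma 2 and (3) give

$$\langle p_i,V(b)\rangle\le\varepsilon c_i+C\|p_i\|\|e_i\|\le\varepsilon c_i+C\delta^2,\qquad i\ge1.$$

By (10), $\xi^+$ is bounded. It follows that

$$\langle\xi^+,V(b)\rangle\le c_0+C\|x_0^+-b\|.$$

Indeed, if $x_0^+\in\mathcal O$, this follows from (3). Otherwise $\|x_0^+-b\|$ is bounded away from zero, and it suffices to enlarge $C$.

Since $s$ is bounded, (9) now gives

$$\Delta\langle s,V(b)\rangle=\langle\Delta s,V(b)\rangle+\langle s^+,\Delta V(b)\rangle\ge\gamma\varepsilon-C(\sqrt\varepsilon\,\delta+\delta^2).$$

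Sum over the window and pass to the limit using (20). The result is $\gamma L\le2\|V(\bar x)\|\sup_j\|s^j\|$, which is false for large $L$. Thus $\bar x$ is critical.

If $F$ is coercive, boundedness follows from (i). The sequences $x_1^k$ and $b^k$ have the same cluster set, and it is connected because $b^{k+1}-b^k\to0$.

(iii) Suppose first that we are in case (b) and $f_1$ takes finitely many values. Using (5) in both directions gives

$$|\Delta f_1(x_1)|\le(\|y_1\|+\|y_1^+\|)\|d_1^+\|+(1+\tau)\|d_1^+\|^2.$$

Boundedness of $H$ gives $y_1,y_1^+=O(\varepsilon^{-1/2})$, and $T_1\to0$ gives $d_1^+=o(\varepsilon^{1/2})$. The right side thus tends to zero, so $f_1(x_1^k)$ is eventually constant.

Under either hypothesis of (iii), (19) and (20) therefore imply

$$\max_{j\in W_1(k)}|\Phi_j-\Phi_k|\to0.$$

By (17), $\sum\varepsilon_jH_j<\infty$, so there are indices $j(k)\in W_1(k)$ with $H_{j(k)}\to0$. Then $\Phi_{j(k)}\to\lim E_k$, and hence $\Phi_k\to\lim E_k$. Now (17) gives $H_k\to0$, and (19) gives convergence of $F(x_1^k)$. □

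## 4. Sharpness of the Conditions

**Theorem 2.** *Let $N\ge1$, $\rho>0$, and $\theta_N\le\theta<1$, and let $\tau_k$ be any sequence satisfying Assumption 2. There are Lipschitz functions on $\mathbb R$ satisfying Assumption 1, and a run of Algorithm 1 with unique subproblem solutions, such that $x_0^k-x_1^k$ is a nonzero constant. If $\theta>\theta_N$, then in addition $F$ is coercive and $F(x_1^k)\to\infty$.*

*Proof.* Put $\beta=1-\theta$ and $\gamma=N/2-(N+1)\beta$. Then $\gamma\ge0$, with equality only for $\theta=\theta_N$. Define

$$d^0=1/\tau_0,\qquad d^{k+1}=\theta d^k+\beta/\tau_k,\qquad x^{-1}=0,\qquad x^k=x^{k-1}+d^k .$$

Induction gives $1/\tau_k\le d^{k+1}\le d^k$, so $x^k\to\infty$. Also $(d^{k+1})^2\le\theta(d^k)^2+\beta\tau_k^{-2}$, so $\sum(d^k)^2<\infty$.

Let every $f_i$, $i\geq1$, be the distance to the set $\{x^k:k\ge-1\}$. Let $g$ be continuous and piecewise linear, with slope $-1-Nd^0$ on $(-\infty,\beta]$ and slope $\gamma-Nd^k$ on $[x^{k-1}+\beta,x^k+\beta]$ for $k\ge0$. These slopes are nondecreasing and bounded, so $g$ is convex and Lipschitz. It is bounded below because $\sum(d^k)^2<\infty$, and we add a constant to make it nonnegative. It is coercive when $\gamma>0$.

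We claim that

$$x_i^k=x^k,\qquad y_i^k=\tfrac12\quad(i\ge1),\qquad x_0^k=x^k+\beta$$

is a run. The multiplier increment is $-\beta+\tau_k(d^{k+1}-\theta d^k)=0$. In (8) we have $\xi^{k+1}=\gamma-Nd^{k+1}$, which is the left derivative of $g$ at $x_0^{k+1}$.

It remains to check (5) with strict inequality for $z=x^{k+1}-h$, $h\neq0$. With $c=1+\tau_k$, this reads

$$f_i(x^{k+1}-h)>\tfrac12h(1-ch).$$

The right side is negative unless $0<h\le1/c$. For such $h$, the bound $1/c<d^{k+1}$ gives

$$\tfrac12h(1-ch)\le\tfrac12\min\{h,1/c-h\}<\min\{h,d^{k+1}-h\}=f_i(x^{k+1}-h).\qquad\square$$

Since $\sum1/\tau_k=\infty$, this run violates (18). Thus (2) is exact, including the endpoint. Because $\theta_N\downarrow1/2$, the upper bound in case (b) is also the best one valid for all $N$. The next result shows that case (b) cannot include $\theta=0$.

**Theorem 3.** *Let $N=1$ and $\theta=0$. Let $\tau_k$ satisfy Assumption 2, with nonincreasing increments and $\tau_1-\tau_0<\rho/4$. Let $f_1$ be the indicator of $\{-1,1\}$ and $g=2\rho\operatorname{dist}(\cdot,[-\frac12,\frac12])$. Then Algorithm 1 has a run with unique subproblem solutions along which $x_1^k=(-1)^k$ and $x_0^k=-(-1)^k/2$.*

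*Proof.* Let $a_k=\sum_{j\ge0}(-1)^j(\tau_{k+j+1}-\tau_{k+j})$. Then $0\le a_k<1/4$ and $a_k+a_{k+1}=\tau_{k+1}-\tau_k$. Set

$$y_1^k=(-1)^kY_k,\qquad Y_k=\tau_k+\tfrac34-a_k.$$

The multiplier update reads $Y_{k+1}+Y_k=2\tau_k+\frac32$, which holds. Strict inequality in (5) at $z=-x_1^{k+1}$ means $Y_{k+1}<1+\tau_k$. This holds because $Y_{k+1}=\tau_k+\frac34+a_k$. Finally, in (8),

$$\xi^{k+1}=(-1)^k(\tfrac54-a_k)\in(-1)^k[0,2]=\partial g(x_0^{k+1}).\qquad\square$$

For the same problem and weights, Theorem 1 gives $x_0^k-x_1^k\to0$ from every starting point when $0<\theta<1/2$.

The growth of the weights and the extra term in the multiplier update are also needed.

**Proposition 1.** *For every $\rho>0$, Theorem 1 becomes false for Lipschitz data after either of the following changes:*

*(i) The weights $\tau_k$ are bounded.*

*(ii) We take $\theta=0$ and any weights satisfying Assumption 2, but delete the term $\tau_k(x_i^{k+1}-z_i^k)$ from the multiplier update.*

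*Proof.* (i) Take $N=1$, $f_1=\operatorname{dist}(\cdot,\{-1,1\})$, and $g=2|\cdot|$. Then $F$ is coercive, and its only critical point is $0$. Since $\hat\partial f_1(0)=\emptyset$, we have $x_1^{k+1}\ne0$. Taking $z=-x_1^{k+1}$ in (5) gives $|x_1^{k+1}|\ge\min\{1,(1+\tau_k)^{-1}\}$. So $0$ is not a cluster point.

(ii) Take $N=2$, $f_1(x)=f_2(x)=\max\{1-x^2,0\}$, and $g=|\cdot|$. By symmetry there is a run with $x_0^k=0$, $x_1^k=-x_2^k=x^k$, $y_1^k=-y_2^k=y^k$, and $(x^0,y^0)\ne(0,0)$. Whenever $|x^+|<1$,

$$\tau\Delta x=x^+-y,\qquad\Delta y=x^+. \tag{21}$$

In particular, $(x^k,y^k)$ never vanishes.

Suppose that $x^k\to0$. Let $Z=x^2+y^2/\tau$ and $Q=\tau x^2-2xy+y^2$, so that $Q=(1+o(1))\tau Z$. From (21),

$$\begin{aligned}
\Delta(\tau x^2)&=2x^2-2x^+y-y^2/\tau+o(Z),\\
\Delta(y^2)&=x^2+2x^+y+o(Z),\\
\Delta(xy)&=x^2-y^2/\tau+o(Z).
\end{aligned}$$

Hence $\Delta Q=(1+o(1))Q/\tau$. Since $\tau^+/\tau=1+o(1/\tau)$ and $\sum1/\tau_k=\infty$, we get $Q_k/\tau_k\to\infty$. Therefore $|y^k|\to\infty$.

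As $\Delta y\to0$, the sign of $y^k$ is eventually constant. By (21), $\Delta x$ then has constant sign and magnitude at least $1/\tau$. This contradicts $x^k\to0$. □

## 5. Application to Compressive Sensing

The test problems of [1] have $N=2$, $\lambda>0$, and

$$g(x)=\tfrac12\|Ax-a\|^2,\qquad f_2(x)=\lambda\|x\|_1,\qquad f_1(x)=\lambda\|x\|_{1/2}^{1/2}\ \text{ or }\ \lambda\|x\|_0 .$$

The experiments there use constant weights. With growing weights, we obtain the following guarantee.

**Corollary 1.** *Let $\rho>0$ and $\tau_k=\tau_0(k+1)^\alpha$ with $3/4<\alpha<1$. Take $0\le\theta<2/3$ in the $\ell_{1/2}$ model and $0<\theta<1/2$ in the $\ell_0$ model. Then the three primal sequences are bounded, their differences tend to zero, and every cluster point satisfies $0\in\hat\partial F(\bar x)$.*

*The sequences converge to a single point in the $\ell_{1/2}$ model for every $A$ and almost every $a$. They do so in the $\ell_0$ model whenever $A$ has full column rank.*

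*Proof.* The function $F$ is coercive, and all parts of Theorem 1 apply with $\nu=1/2$.

Let $\bar x$ be critical, with support $P$. For $j\in P$, use both signs of the $j$th unit vector as constant fields in Definition 1. This shows that the $j$th partial derivative of $F$ vanishes at $\bar x$. In the other coordinates, the scalar $\ell_{1/2}$ and $\ell_0$ penalties have regular subdifferential $\mathbb R$ at zero. Hence $0\in\hat\partial F(\bar x)$.

The cluster set is connected, so it suffices to show that the critical set is countable. Fix a nonzero sign pattern with support $P$.

In the $\ell_0$ model with $A$ of full column rank, $F$ is strictly convex on the corresponding open orthant of $\mathbb R^P$. That orthant contains at most one critical point.

In the $\ell_{1/2}$ model, the critical points on this orthant solve

$$\Psi(z,a):=A_P^{\mathsf T}(A_Pz-a)+\nabla\psi(z)=0,\qquad\psi(z)=\lambda\sum_{j\in P}\big(|z_j|^{1/2}+|z_j|\big).$$

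The derivative of $\Psi$ maps $(h,A_Ph)$ to $\nabla^2\psi(z)h$. Since $\nabla^2\psi(z)$ is negative definite, $\Psi$ is a submersion. By the parametric Sard theorem, $0$ is a regular value of $\Psi(\cdot,a)$ for almost every $a$. Its zeros are then isolated, hence countable. □

## 6. Conclusion

Under Assumptions 1 and 2, the multiplier update of [1] lets IADMM handle nonsmooth nonconvex agents at any fixed penalty. For $N$ Hölder agents, the exact inertia threshold is $(N+2)/(2N+2)$. With one merely lower semicontinuous agent, every $\theta\in(0,1/2)$ works in the sense of Theorem 1, while $\theta=0$ can fail. We have not settled the range $1/2\le\theta<\theta_N$ for that class, or the case of several discontinuous agents.
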